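# Asymptotic Controllability Implies Stabilization in Hybrid Time by a Fixed-Size Hybrid Recurrent Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

For each $n$ and $m$, we construct a hybrid recurrent neural network (HyRNN) with $O(n+m)$ saturated linear units and a single adjustable real parameter that is a universal stabilizer for the following class of plants. A plant has $n$ measured states, inputs in $[-1,1]^m$, a locally Lipschitz flow map that leaves the origin at rest under zero input, and possibly uncontrolled jumps, which restart the network. If some well-posed hybrid state feedback makes the origin globally pre-asymptotically stable, then so does the network, for some value of its parameter. For plants without jumps or state constraints, this happens if and only if the plant is globally asymptotically controllable. Convergence takes place in hybrid time, is exact, and holds from every initial state of the network. It is semiglobally practically robust to noise and to errors in the weights. The result is an existence theorem, and the network jumps at an unbounded rate near the origin. We show that, for some plants, no network with continuous piecewise analytic flow and output maps can avoid an unbounded jump rate.

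## 1 Introduction

Recurrent neural networks reproduce the solutions to a differential equation with any given precision, on compact sets and bounded time intervals (Funahashi and Nakamura 1993). The bound on time can be removed for suitably stable systems (Hanson and Raginsky 2020). In (Sanfelice 2026), networks that both flow and jump, called HyRNNs, are introduced to approximate hybrid systems over bounded hybrid time horizons, with jump times supplied by the system being approximated. These results do not say whether a finite network can take the place of a hybrid system in a feedback loop. Global asymptotic stability involves unbounded time, unbounded states, and arbitrarily small scales, and a fixed approximation error can destroy it.

Stabilization is one of the main reasons for using hybrid dynamics. A controllable system may have no continuous stabilizing state feedback (Brockett 1983). Every asymptotically controllable system has a discontinuous one (Clarke et al. 1997; Ancona and Bressan 1999), and also a robust hybrid one (Prieur, Goebel, and Teel 2007). The logic variable of the latter indexes a family of plant-dependent patches that is infinite in general.

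Less is known for finite architectures. The piecewise linear regulators in (Sontag 1981) and the threshold networks in (Sontag 1992) work on a prescribed compact set, and they need a local stabilizer to achieve exact convergence. More recent results approximate optimal feedbacks semiglobally (Kunisch and Walter 2021) or represent practical control Lyapunov functions (Grüne, Sperl, and Chatterjee 2025). We know of no finite neural architecture that has been shown to stabilize general asymptotically controllable systems globally and exactly.

In this paper, we show that HyRNNs do so once they are given inputs, biases, and flow and jump sets of their own. We consider plants

$$\mathcal H:\begin{cases}\dot x=f(x,u) & x\in C\\ x^+=g(x) & x\in D\end{cases}\qquad x\in\mathbb R^n,\quad u\in U:=[-1,1]^m \tag{1}$$

where $C$ and $D$ are closed, $f:\mathbb R^n\times U\to\mathbb R^n$ is locally Lipschitz, $g$ is continuous, and flow with $u=0$ cannot leave the origin. The state is measured, and each jump of the plant restarts the network. Our results are as follows.

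- There is one network with $O(n+m)$ units, rational data, and one real parameter $w$, that stabilizes $\mathcal H$ for some $w$ if and only if some well-posed hybrid feedback does. When $C=\mathbb R^n$ and $D=\emptyset$, this is equivalent to global asymptotic controllability (Theorem 3.7).
- The closed loop is semiglobally practically robust, in particular to the rounding of $w$ (Corollary 3.8).
- Stability is meant in hybrid time, and the jump rate is unbounded near the origin. For an explicit planar plant, this is unavoidable when the flow and output maps are continuous and piecewise analytic. Thus standard continuous-time and clocked networks are not universal stabilizers (Proposition 3.9).

We store stacks in the states of units, and an infinite table in the digits of a weight, as in (Siegelmann and Sontag 1994, 1995). In the same tradition, (Abadie, Hutter, and Bölcskei 2026) shows that a network of fixed size approximates any continuous function on an interval if it runs long enough. These constructions start from one exact hidden state. Asymptotic stability, and the robustness that comes with it, concerns all hidden states, and this raises two obstacles. First, on a compact state space, arbitrarily long computations have limits that never finish. Second, a continuous update of a cube has a fixed point, where nothing is computed.

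For the first obstacle, we adapt the recursion in (Hooper 1966), in a form close to the machine in (Cassaigne, Ollinger, and Torres-Avilés 2017), and combine it with reversible computation (Bennett 1973). This gives a program that makes at most one wrong announcement, whatever its initial configuration. Hooper's theorem was applied to saturated networks in (Blondel et al. 2001) to prove undecidability. For the second obstacle, we use the choice between flowing and jumping to turn an analog error into an exact reset. Section 2 collects background, and Section 3 contains the construction and the proofs.

**Notation:** The Euclidean norm is $|\cdot|$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and the closed unit ball is $\mathbb B$. The vector of ones is $\mathbf 1$. The activation function is the ramp $\sigma(s):=\min\{1,\max\{0,s\}\}$, which is a difference of two ReLUs. The projection onto $U$ is $\operatorname{sat}$. Scalar functions and inequalities act on vectors entrywise.

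## 2 Preliminaries

### Hybrid Systems and Hybrid Feedback

We use the framework in (Goebel, Sanfelice, and Teel 2012). A solution is parameterized by ordinary time $t$ and the number of jumps $j$. Its intervals of flow are $I^0,I^1,\dots$, and jump $j$ leads from $I^{j-1}$ to $I^j$. It is *complete* if $t+j$ is unbounded. A compact set $\mathcal A$ is *globally pre-asymptotically stable* if it is Lyapunov stable, all solutions are bounded, and all complete solutions converge to $\mathcal A$ as $t+j\to\infty$.

A hybrid system $(\mathcal C,F,\mathcal D,G)$ satisfies the *hybrid basic conditions* if $\mathcal C$ and $\mathcal D$ are closed, $F$ and $G$ are outer semicontinuous, locally bounded, and nonempty on these sets, and $F$ has convex values. Its *$\delta$-inflation* has the sets $\mathcal C+\delta\mathbb B$ and $\mathcal D+\delta\mathbb B$ and the maps

$$X\mapsto\overline{\operatorname{con}}\,F((X+\delta\mathbb B)\cap\mathcal C)+\delta\mathbb B,\qquad X\mapsto G((X+\delta\mathbb B)\cap\mathcal D)+\delta\mathbb B.$$

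The next result is from (Cai, Teel, and Goebel 2008) and (Goebel, Sanfelice, and Teel 2012, Chapter 7).

**Theorem 2.1** *(converse Lyapunov theorem and robustness) Let a compact set $\mathcal A$ be globally pre-asymptotically stable for a system satisfying the hybrid basic conditions.*

1. *There exist a smooth function $L$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\alpha_1(|X|_{\mathcal A})\le L(X)\le\alpha_2(|X|_{\mathcal A})$ for all $X$, $\langle\nabla L(X),X'\rangle\le-L(X)$ for all $X\in\mathcal C$ and $X'\in F(X)$, and $L(X^+)\le L(X)/2$ for all $X\in\mathcal D$ and $X^+\in G(X)$.*
2. *There exists $\beta\in\mathcal{KL}$ such that, for each compact set and each $\varepsilon>0$, there is $\delta>0$ for which all solutions to the $\delta$-inflation from that set satisfy $|X(t,j)|_{\mathcal A}\le\beta(|X(0,0)|_{\mathcal A},t+j)+\varepsilon$.*

**Definition 2.2** (well-posed hybrid feedback) *A* well-posed hybrid feedback *has a state $\xi$ in a closed subset $\Xi$ of some Euclidean space and defines the interconnection*

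$$\mathcal H_{\rm int}:\begin{cases}\dot x=f(x,\kappa(x,\xi)),\quad\dot\xi\in F_K(x,\xi) & x\in C,\ (x,\xi)\in C_K\\ x^+=x,\quad\xi^+\in G_K(x,\xi) & x\in C,\ (x,\xi)\in D_K\\ x^+=g(x),\quad\xi^+\in R_K(x,\xi) & x\in D,\ \xi\in\Xi.\end{cases}\tag{2}$$

*We require that $\kappa$ be continuous with values in $U$, that $G_K$ and $R_K$ have nonempty values in $\Xi$, and that (2) satisfy the hybrid basic conditions. The feedback must not block: $C_K\cup D_K=\mathbb R^n\times\Xi$, and $F_K(x,\xi)$ meets the tangent cone to $\Xi$ at $\xi$ whenever $(x,\xi)\in C_K\setminus D_K$. The feedback* stabilizes *$\mathcal H$ if $\{0\}\times\Theta$ is globally pre-asymptotically stable for (2), for some nonempty compact set $\Theta\subset\Xi$.*

### Control Lyapunov Functions

Let $\phi(t;x,u)$ be the solution to $\dot\phi=f(\phi,u)$ from $x$ with constant input $u$, without regard to $C$.

**Definition 2.3** (control Lyapunov function) *A continuous, proper, positive definite function $V$ is a* control Lyapunov function *(CLF) for $\mathcal H$ if there is a continuous positive definite function $\omega$ such that $V(g(x))\le V(x)-\omega(x)$ for all $x\in D$ and, for each $x\in C\setminus\{0\}$, some $u\in U$ satisfies*

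$$\liminf_{\tau\downarrow0}\frac{V(\phi(\tau;x,u))-V(x)}{\tau}\le-\omega(x).\tag{3}$$

The system $\dot x=f(x,u)$ is *globally asymptotically controllable* if each state can be steered asymptotically to the origin by a measurable input with values in $U$, in such a way that $\sup_t|x(t)|\to0$ as $x(0)\to0$. We use the following result from (Rifford 2000, 2002).

**Theorem 2.4** *(existence of a semiconcave CLF) If $\dot x=f(x,u)$ is globally asymptotically controllable, then there exist continuous positive definite functions $V$ and $\omega$, with $V$ proper and locally semiconcave on $\mathbb R^n\setminus\{0\}$, such that $\min_{u\in U}\langle\zeta,f(x,u)\rangle\le-\omega(x)$ for each $x\neq0$ and each proximal subgradient $\zeta$ of $V$ at $x$.*

This function satisfies (3). Indeed, proximal subgradients exist on a dense set and are locally bounded away from the origin. The inequality passes to their limits, and these limits are supergradients by semiconcavity.

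### Stack Machines and Their Encoding

A *stack machine* has finitely many stacks and finitely many rules. Each stack holds a finite or infinite word over its own finite alphabet, with the first letter on top. A rule names some of the stacks. On each of them, it requires a given prefix and replaces it by a given word, both of length at most one. At most one rule applies to any configuration. If none applies, the run *fails*. A finite control is a stack whose top letter is only ever overwritten. The *size* of a machine is the total number of letters in its alphabets plus the number of pairs (rule, named stack).

For the alphabet $\{1,\dots,q\}$, let $\Lambda:=2q+1$ and

$$\operatorname{push}_a(z):=(2a-1+z)/\Lambda,\qquad a\in\{1,\dots,q\}.$$

The intervals $J_a:=\operatorname{push}_a([0,1])$ are disjoint and lie in $[1/\Lambda,1-1/\Lambda]$. The *expansion* of $z\in[0,1]$ is empty if $z$ lies in no $J_a$. If $z\in J_a$, it is the letter $a$ followed by the expansion of $\operatorname{push}_a^{-1}(z)$.

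The numbers whose expansions begin with a given word of length $l$ form an interval of length $\Lambda^{-l}$, and these intervals are ordered lexicographically. The infinite word $a_1a_2\cdots$ is the expansion of $\sum_i(2a_i-1)\Lambda^{-i}$. We say that $z$ *begins with* a word if its expansion does.

### A Planar Example

Let $h:\mathbb R\to[-1,1]$ be smooth, $2\pi$-periodic, and nowhere analytic. With $C=\mathbb R^2$ and $D=\emptyset$, consider the plant given in polar coordinates by

$$\dot\rho=\rho\big((u-h(\theta))^2-\rho^2\big),\qquad\dot\theta=1.\tag{4}$$

In Cartesian coordinates, the right-hand side is locally Lipschitz and vanishes at the origin. The input $u=h(\theta)$ gives $\dot\rho=-\rho^3$, so the plant is globally asymptotically controllable. However, a stabilizer must reproduce $h$ with increasing precision as $\rho$ decreases.

## 3 HyRNNs as Universal Stabilizers

The network receives the measurement

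$$y=(y_0,y_1,\dots,y_n):=(|x|,\tanh x_1,\dots,\tanh x_n).$$

It has state $\eta\in\mathbb R^N$ and dynamics

$$\mathcal H_a:\begin{cases}\dot\eta=-T_f\eta+W_f\sigma(\eta)+b_f & (\eta,y)\in C_a\\ \eta^+=-T_g\eta+W_g\sigma(\eta+B_1y)+B_2y+b_g & (\eta,y)\in D_a\\ \eta^+=\eta_*+B_2y^+ & \text{when }\mathcal H\text{ jumps}\\ u=\varrho(\eta)\end{cases}\tag{5}$$

where $y^+$ is the measurement after the jump of the plant. It is connected to $\mathcal H$ as in (2). We call jumps of the first kind *network jumps* and jumps of the second kind *restarts*. Our network will have $T_f=W_f=T_g=0$.

**Assumption 3.1** *The sets $C$ and $D$ are closed, $f$ is locally Lipschitz, and $g$ is continuous. Each solution to $\dot x=f(x,0)$ that starts at the origin and remains in $C$ is identically zero.*

For $C=\mathbb R^n$, the last condition says that $f(0,0)=0$. It also holds for a bouncing ball, which cannot flow from the origin. No growth condition is imposed, so finite escape times are allowed in open loop.

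The network will repeatedly announce commands of the form "if the state is in this box, apply this input for this long." The digits of $w$ mark the commands that decrease a CLF. The flow set tests whether the announced command is marked and whether the state is in its box.

### A Program That Runs from Every Configuration

**Commands.** A *command* is a vector $(a,b,v,\tau)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m\times\mathbb R$. Each of its entries is represented by twelve *value stacks* with six letters, so that $\Lambda=13$. The entry is the sum of the twelve numbers, minus two. For infinite words in the letters $1$ and $2$, it equals $-1+2\sum_i\iota_i13^{-i}$ with arbitrary $\iota_i\in\{0,\dots,12\}$. Hence it can be any point of $[-1,1]$.

Enumerate the finite words over $\{1,2\}$ by length and then lexicographically. Let $P_i$ be the tuple of words obtained by dealing the letters of the $i$-th word onto the value stacks in rotation. The *commands of $P_i$* are those given by numbers that begin with the words of $P_i$. Every tuple of words of equal length over $\{1,2\}$ is some $P_i$. Therefore:

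**(P)** Each neighborhood of a command with entries in $[-1,1]$ contains all commands of some $P_i$.

**The enumerator.** A *key* is a finite word over $\{2,3\}$ that ends in $3$. Let $M$ be a stack machine that, started with the single letter $\bot$ on each stack, runs forever and treats each key $s$ in turn as follows. With $i$ the length of $s$, it pushes $P_i$ on the value stacks and pushes the words $s1$ and $s4$ on two *key stacks*. It then passes through a control state called *ready*, which it enters at no other time, and pops these words.

Every alphabet of $M$ contains a *blank* letter that $M$ never uses. The six letters of the value and key stacks are $1,2,3,4,\bot$, and the blank. The words are computed by a fixed Turing machine, and only the loops that deal and erase them depend on $n$ and $m$. So $M$ has size $O(n+m)$.

We give $M$ a history stack, on which each rule pushes its own name. For any contents $c$ of the stacks of $M$, define the following operations.

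- $\operatorname{step}(c)$ is the result of applying a rule of $M$.
- $\operatorname{step}^{-1}(c)$ is the result of applying in reverse the rule named on top of the history stack.
- $\operatorname{open}(c)$ is the result of pushing $\bot$ on every stack.
- $\operatorname{open}^{-1}(c)$ is the result of popping $\bot$ from every stack.

An operation is undefined if the top letters that it needs are absent. Thus $\operatorname{step}^{-1}$ and $\operatorname{open}^{-1}$ are the inverses of the injective partial maps $\operatorname{step}$ and $\operatorname{open}$. If $M_k$ is the configuration of $M$ after $k$ steps from its start, then

$$\operatorname{step}^k(\operatorname{open}(c))=M_kc\qquad\text{for all }c\text{ and }k,\tag{6}$$

where words are concatenated stack by stack.

**The driver.** The machine $M^*$ consists of the stacks of $M$, called the *payload*, a finite control, and two further stacks. The letters of these two stacks are a *token* $\bullet$ and two *markers* $\oplus,\ominus$. One of the two stacks is called $S$ and the other $Q$. To *swap* is to exchange these names, which flips a control bit. The control also holds a *phase*, forward or backward. The program is:

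1. *Forward, token on top of $S$.* Replace the token by $\oplus$, apply $\operatorname{open}$, and swap.
2. *Forward, marker on top of $S$.* Set the phase to backward.
3. *Backward, token on top of $Q$.* Pop the token and push $\ominus$ on $S$. Apply $\operatorname{step}^{-1}$ and then $\operatorname{open}$. Swap and set the phase to forward.
4. *Backward, marker on top of $Q$.* Pop the marker, apply $\operatorname{open}^{-1}$, and swap. If the marker was $\oplus$, push a token on $Q$, apply $\operatorname{step}$, and set the phase to forward. If it was $\ominus$, push a token on $S$.

Each line is executed by at most three rules, with each payload operation done by a rule of its own. Only a bounded number of rules name all the stacks, so $M^*$ has size $O(n+m)$. An undefined operation makes the run fail.

An execution of line 2 is a *turn*. A turn is *genuine of order $k$* if the payload has the form $M_kc$. For the rest of this subsection, all stacks hold infinite words. Let $\#S$ and $\#Q$ be the numbers, possibly infinite, of consecutive tokens on top of $S$ and $Q$. A *call* begins immediately after each execution of line 1 or 3. Its *depth* is the value of $\#S$ at that moment.

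**Lemma 3.2** *(calls) A call of finite depth $k$ returns, in the sense that the run reaches, without failure, the configuration in which the call began, but with backward phase. Until then, all turns are genuine, and each order $0,\dots,k$ occurs. A call of infinite depth runs forever, all its turns are genuine, and each order occurs infinitely often.*

*Proof.* Call the sequence (line 1, a call that returns, line 4) a *forward move*, and the sequence (line 3, a call that returns, line 4) a *backward move*. A forward move contains a call of depth $\#Q$, transfers one token from $S$ to $Q$, and applies $\operatorname{step}$. A backward move contains a call of depth $\#Q-1$, transfers one token from $Q$ to $S$, and applies $\operatorname{step}^{-1}$. Both preserve the phase and the names of the stacks.

We use induction on $k$. A call begins with forward phase, $\#Q=0$, and a payload of the form $\operatorname{open}(c)$. By the induction hypothesis and (6), it makes $k$ forward moves, with calls of depths $0,\dots,k-1$. It then turns with payload $M_kc$. Next, it makes $k$ backward moves, with calls of depths $k-1,\dots,0$, and these restore the stacks. If the depth is infinite, the forward moves continue forever and contain calls of all finite depths. ■

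**Proposition 3.3** *(runs from arbitrary configurations) Each run of $M^*$ has at most one turn that is not genuine. Each run that never fails has infinitely many genuine turns of each order.*

*Proof.* Consider a turn that is not genuine, with payload $c$ and $\#Q=k$. If $k=\infty$, the run next either fails or begins a call of infinite depth. If $k<\infty$, then, unless it fails, it makes $k$ backward moves and applies $\operatorname{open}^{-1}$ to $\operatorname{step}^{-k}(c)$. If all these operations were defined, $c$ would have the form (6), so the run does fail. In both cases, all later turns lie inside calls and are genuine by Lemma 3.2.

Now suppose that the run never fails. By Lemma 3.2, we may assume that all calls have finite depth, and it suffices to show that the depths are unbounded. After finishing the line in which it starts, the run splits into forward moves, backward moves, turns, and executions of line 4 that belong to no move. Call the latter *exits*.

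Suppose there are finitely many exits. After the last one, the phase changes at most once between moves, so the run ends with infinitely many moves of one kind. Since $\#Q$ is finite, they are forward moves, and their calls have increasing depths.

Suppose there are infinitely many exits. Moves and turns preserve $\#S+\#Q$. An exit occurs with $\#Q=0$. It increases $\#S+\#Q$ by at least one, and the new $\#Q$ is at least the old $\#S$. Hence $\#Q\ge i-1$ after the $i$-th exit. For $i\ge2$, a move must occur before the next exit, and the first such move contains a call of depth at least $i-2$. ■

### Realization by Ramp Units

Let the vector $z$ have one entry in $[0,1]$ for each stack of $M^*$. An *emission* is a turn at which the control stack of $M$ shows *ready*. We add a variable $\ell\in[0,1]$ that amplifies encoding errors.

**Lemma 3.4** *(one step of the machine) There is a feedforward network with four layers, $O(n+m)$ ramp units, and rational weights whose last layer, on input $(z,\ell)$, is $(z^+,\ell^+,z,e)$, where*

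$$\ell^+=\sigma(2\ell+\Delta(z)),\qquad\Delta(z)\ge0,\tag{7}$$

*and the following hold.*

1. *If $\Delta(z)<1$, then the expansions of $z$ are nonempty, a rule of $M^*$ applies to them, and the expansions of $z^+$ are the result. Moreover, $e=1$ if this step is an emission, and $e=0$ otherwise.*
2. *If the expansions of $z$ are infinite and a rule applies to them, then $\Delta(z)=0$.*

*Proof.* Values in $[0,1]$ can be copied from layer to layer. For each entry $z_i$ and each letter $a$ of its stack, write $z'=\operatorname{push}_a^{-1}(z_i)$. The first layer contains the four ramps in

$$t_{ia}:=\sigma(z'+1)-\sigma(z'-1),\qquad o_{ia}:=\sigma(\Lambda z')-\sigma(\Lambda z'-\Lambda+1).$$

The function $t_{ia}$ is one on $J_a$ and zero on the other intervals $J_{a'}$. The function $o_{ia}$ takes values in $[0,1]$, vanishes outside $J_a$, and is one if $z_i\in J_a$ has an infinite expansion. Let $\Delta_0:=\sum_i(1-\sum_ao_{ia})$. Each term of the outer sum is nonnegative, and it equals one if the expansion of $z_i$ is empty.

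The second layer contains $\ell':=\sigma(2\ell+\Delta_0)$ and the function $t_{ia}$ that detects *ready*, denoted $t_{\rm ready}$. For each rule $\nu$, it also contains $k_\nu:=\sigma(1-\sum(1-t_{ia}))$, where the sum is over the letters that $\nu$ requires. If all expansions are nonempty, then $k_\nu$ is one if $\nu$ applies and zero otherwise.

A rule $\nu$ acts on a stack $i$ that it names by an affine map $A_{\nu i}$, which is at most $\Lambda$ on $[0,1]$. The third layer contains the units

$$\sigma\big(A_{\nu i}(z_i)-\Lambda(1-k_\nu)\big),\qquad\sigma\Big(z_i-\sum_{\nu\text{ names }i}k_\nu\Big),\tag{8}$$

together with $\Delta_1:=\sigma(1-\sum_\nu k_\nu)$ and $e:=\sigma(t_{\rm ready}-1+\sum_{\nu\text{ a turn}}k_\nu)$.

In the fourth layer, $z_i^+$ is the ramp of the sum of the units (8) that belong to stack $i$, and $\ell^+:=\sigma(\ell'+\Delta_1)$. Then (7) and both claims hold with $\Delta:=\Delta_0+\Delta_1$. The number of units is at most a constant times the size of $M^*$. ■

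A *thread* is a sequence obtained by iterating $(z,\ell)\mapsto(z^+,\ell^+)$ from any point of the unit cube. Each iteration produces a *record* $(z,e,\ell^+)$. The entries of $z$ determine a command $(a,b,v,\tau)$ and the two numbers $w_-,w_+$ on the key stacks. The record is *active* if

$$e-\tfrac12-2\ell^+\ge0.$$

It *announces* a key $s$ of length $i$ if $e=1$, the value stacks begin with $P_i$, and $w_-$ and $w_+$ begin with $s1$ and $s4$, respectively.

Let $z_*$ encode the beginning of a call of infinite depth in which each stack holds a constant infinite word. Its entries are rational. The *clean thread* is the thread from $(z_*,0)$.

**Proposition 3.5** *(threads)*

1. *In each thread, at most one active record announces no key.*
2. *In each thread, either $\ell$ reaches one, or $\ell\equiv0$ and each key is announced infinitely often.*
3. *In the clean thread, $\ell\equiv0$ and each active record announces a key.*

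*Proof.* Pad the finite initial expansions to infinite words, using blanks on the payload and arbitrary letters elsewhere. As long as $\Delta<1$, the padded expansions follow a run of $M^*$. Since $M_k$ contains no blank, at a genuine turn of order $k$ the unpadded expansions also begin with $M_k$. Hence a genuine emission announces a key.

By (7), $\ell$ is nondecreasing. An active record has $\ell^+\le1/4$, so $\Delta<1$ at that iteration and at all earlier ones. The record therefore comes from an emission of this run, and item 1 follows from Proposition 3.3.

If $\ell$ is ever positive, it reaches one. Otherwise $\Delta\equiv0$, the run never fails, and Proposition 3.3 gives item 2. Item 3 follows from Lemma 3.2 and the second claim of Lemma 3.4. ■

### The Network and Its Basic Properties

Collect the four layers of Lemma 3.4 in a vector $\psi$, and feed the entries $(z^+,\ell^+)$ of the last layer into the first. Updating all layers at once defines a map $\psi\mapsto\sigma(W\psi+b_0)$. Under its iteration, the last layer runs through four interleaved threads. Let $\psi_*$ consist of the four layers evaluated on the input $(z_*,0)$. Starting from $\psi_*$, the last layer runs through the records of the clean thread, each repeated four times.

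The state of the HyRNN is $\eta=(\chi,\tilde r,r,d,p,\mu,\bar u)$. Here $\chi$ has the dimension of $\psi$, $\mu\in\mathbb R^{2n+4}$, $\bar u\in\mathbb R^m$, and the other components are scalars. Thus $N=O(n+m)$. The unit $p$ is a timer, $\mu$ holds comparisons, $r$ decides on resets, and $d$ detects large increases of $|x|$. Define

$$\psi:=\sigma(\chi)+\sigma(\tilde r)\psi_*,\qquad R:=\sigma(r)+\sigma(d+y_0),\qquad\bar r:=\max\{r,d+y_0\}.$$

- During flow, $\dot r=1$, $\dot p=-1$, $\dot\mu=\mathbf 1$, and the other units are constant.
- At a network jump, the quantities $a,b,v,\tau,w_\pm,e,\ell^+$ are *read* as affine functions of the last layer of $\psi$, and
$$\begin{aligned}&\chi^+=W\psi+b_0-KR\mathbf 1,\qquad\tilde r^+=R,\qquad r^+=4\ell^+-3,\\&d^+=-y_0-1,\qquad p^+=\tau,\qquad\bar u^+=v,\\&\mu^+=\big(y_0-\tau,\ e-\tfrac12-2\ell^+,\ w-w_-,\ w_+-w,\ (y_i-a_i)_{i=1}^n,\ (b_i-y_i)_{i=1}^n\big).\end{aligned}\tag{9}$$
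Here $K$ is a positive integer that bounds the entries of $W\psi+b_0$ for $0\le\psi\le2\cdot\mathbf 1$.
- The point $\eta_*$ has $\chi=0$, $\tilde r=1$, $r=-3$, $d=p=-1$, $\mu=\mathbf 1$, and $\bar u=0$.
- The output is $\varrho(\eta):=\max\{-\sigma(-r),\min\{\sigma(-r),\bar u\}\}$. So $u=\operatorname{sat}\bar u$ if $r\le-1$, and $u=0$ if $r\ge0$.

The flow set is

$$C_a:=\{0\le\bar r\le1\}\cup\{\bar r\le1,\ 0\le p\le1,\ \mu\ge0\}.\tag{10}$$

The jump set $D_a$ is the complement of the open set obtained by making all inequalities in (10) strict.

This network has the form (5), and we denote it by $\mathcal H_a(w)$. The parameter $w$ enters two biases, and all other data are rational. It is a well-posed hybrid feedback with $\Xi=\mathbb R^N$.

At a network jump, $\bar r\notin(0,1)$. So, although the jump map is continuous, there are only two cases:

$$\psi^+=\sigma(W\psi+b_0)\ \text{ if }\bar r\le0,\qquad\psi^+=\psi_*\ \text{ if }\bar r\ge1.\tag{11}$$

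We call the second case a *reset*. A restart also gives $\psi=\psi_*$, and it places the network outside $C_a$.

Let $\Theta_0:=(W_g[0,1]^N+b_g)\cup\{\eta_*\}$. Let $\Theta$ consist of $\Theta_0$ and the states reached from it by flowing in $C_a$ with $y=0$. On $\Theta$,

$$p+\mu_1=0,\qquad d=-1,\qquad r\ge-3,\tag{12}$$

since these relations hold on $\Theta_0$ and are preserved by flow. The set $\Theta$ is compact, because $C_a$ is closed and $r\le1$ on $C_a$. After each jump of either kind,

$$|\eta|_\Theta\le|B_2y|\le2|B_2||x|.\tag{13}$$

**Lemma 3.6** *(single intervals of flow) Under Assumption 3.1, the interconnection of $\mathcal H$ and $\mathcal H_a(w)$ has the following properties.*

1. *Each interval of flow has finite length, and the state is bounded on it. If it follows a jump, its length is at most $4$, and $|x|$ exceeds its value at the start of the interval by at most $2$.*
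2. *For each $\varepsilon>0$ there is $\delta>0$ such that, on each interval of flow that starts with $|x|\le\delta$ and $|\eta|_\Theta\le\delta$, we have $|x|\le\varepsilon$ and $|\eta|_\Theta\le\varepsilon$.*

*Proof.* During flow, $r\le1$ and $|x|\le1-d$. After a jump, $r\ge-3$ and $d=-|x|-1$. This gives item 1.

For item 2, let $\varepsilon<1/2$ and $\delta\le1/4$, and measure time from the start of the interval. By (12), the interval has length at most $5$, $d\le-3/4$, and $|p+\mu_1|\le2\delta$. As long as $|x|\le\varepsilon$, we have $d+y_0<0$. If $r<0$ at such a time $t>0$, then the network has been in the second set of (10) throughout $[0,t]$, and

$$t\le p(0)\le p(0)+\mu_1(0)\le2\delta.$$

Hence $u=0$ after time $2\delta$, as long as $|x|\le\varepsilon$.

Suppose that $|x|$ could reach $\varepsilon$ for arbitrarily small $\delta$. By the Arzelà–Ascoli theorem, some solution to $\dot x=f(x,0)$ in $C$ would lead from the origin to $|x|=\varepsilon$. This contradicts Assumption 3.1, so $\sup|x|\to0$ as $\delta\to0$. Since $C_a$ is closed, each limit of the corresponding arcs $\eta$ is a point of $\Theta$ or a flow from $\Theta$ with $y=0$. Such a flow remains in $\Theta$, which gives the bound on $|\eta|_\Theta$. ■

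### Stabilization Properties of HyRNN

We can now state the main result.

**Theorem 3.7** *(universal stabilization by HyRNN) Given $n$ and $m$, let $\mathcal H_a(w)$ be the network with $O(n+m)$ units defined above. For each plant $\mathcal H$ as in (1) satisfying Assumption 3.1, the following are equivalent, with stabilization meant as in Definition 2.2:*

*(a) some well-posed hybrid feedback stabilizes $\mathcal H$;*

*(b) $\mathcal H$ has a control Lyapunov function;*

*(c) $\mathcal H_a(w)$ stabilizes $\mathcal H$ for some $w\in(0,1)$.*

*If $C=\mathbb R^n$ and $D=\emptyset$, then all maximal solutions to the closed loop in (c) are complete, and (a)–(c) are equivalent to:*

*(d) $\dot x=f(x,u)$ is globally asymptotically controllable.*

*Proof.* Clearly (c) implies (a). Steps 1–4 show that (b) implies (c), and Steps 5 and 6 give the rest. Let $V$ and $\omega$ be as in Definition 2.3.

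**Step 1: Choice of $w$.** We use sample-and-hold descent, as in (Clarke et al. 1997). Call $(x,u,\tau)\in\mathbb R^n\times U\times(0,\infty)$ *descending* if $\phi(t)=\phi(t;x,u)$ exists on $[0,\tau]$ and, for all $t\in[0,\tau]$,

$$\begin{aligned}&V(\phi(\tau))<V(x)-\tau\omega(x)/2, &&V(\phi(t))<2V(x),\\&V(\phi(t))-\omega(\phi(t))<V(x)-\omega(x)/2, &&|\phi(t)|<|x|+1.\end{aligned}\tag{14}$$

Descending triples form a relatively open set. For each $x\in C\setminus\{0\}$, they exist with arbitrarily small $\tau$: the first inequality follows from (3), and the others follow from continuity.

Call an index $i$ *sound* if $(x,\operatorname{sat}v,\tau)$ is descending for each command $(a,b,v,\tau)$ of $P_i$ and each $x$ with $a\le\tanh x\le b$. We claim:

**(S)** For each $\bar x\in C\setminus\{0\}$, there exist a sound index $i$, a number $\tau_0>0$, and a neighborhood of $\bar x$ such that $a<\tanh x<b$ and $\tau_0<\tau<\min\{1,|x|\}$ for all $x$ in that neighborhood and all commands of $P_i$.

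To see this, take a descending triple $(\bar x,u,\bar\tau)$ with $\bar\tau<\min\{1,|\bar x|\}$. Take a box $[\bar a,\bar b]\subset(-1,1)^n$ with $\tanh\bar x$ in its interior, so small that $(x,u,\bar\tau)$ is descending whenever $\tanh x$ lies in it. By openness and compactness, all commands near $(\bar a,\bar b,u,\bar\tau)$ have the required properties. Then (P) provides $i$.

Let $w$ be the number, with $\Lambda=13$, whose expansion has $i$-th letter $3$ if $i$ is sound and $2$ otherwise. Suppose that a record announces a key $s$ of length $i$. If $w_-\le w\le w_+$, then $w$ begins with $s$, and hence $i$ is sound. Conversely, if $w$ begins with $s$, then $w_-<w<w_+$.

**Step 2: At most twelve intervals are faulty.** Fix a solution, and let $x_j$ be the value of $x$ at the start of $I^j$. Call $I^j$ *good* if it has length zero, or if there is a descending triple $(x_j,u,\tau)$ such that:

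- the input on $I^j$ is the constant $u$; and
- the length $|I^j|$ is at most $\tau$, with equality if $I^j$ ends with a network jump.

Otherwise, call $I^j$ *faulty*.

Suppose that jump $j$ reads a record of a thread, that $r<0$ after this jump, and that $|I^j|>0$. Then $I^j$ starts in the second set of (10). So $\mu\ge0$, $\tau\le1$, the record is active, and $r\le-2$.

Suppose in addition that the record announces a key. By Step 1 and $\mu\ge0$, the triple $(x_j,\operatorname{sat}v,\tau)$ is descending. For the next $\tau$ units of time, $r\le-1$, so $u=\operatorname{sat}v$. By (14), $d+y_0<0$ during that time. The network is outside $D_a$ at elapsed times in $(0,\tau)$, and it cannot flow longer than $\tau$. Hence $I^j$ is good, and $\bar r<0$ on it.

Let $j_1\le\infty$ be the index of the first reset or restart. By (11), each network jump $j>j_1$ reads a record of the clean thread and sets $r=-3$. An interval that follows a restart has length zero. By Proposition 3.5 and the preceding paragraphs, all intervals $I^j$ with $j>j_1$ are good, and none of them ends with a reset.

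For $6\le j<j_1$, the record read at jump $j$ comes from four ordinary updates of the value of $\psi$ on $I^{j-5}$, and that value lies in the unit cube. The records read at these jumps therefore form initial segments of four threads, one for each residue of $j$ modulo $4$. If such an $I^j$ is faulty, there are two possibilities:

- Its record is active and announces no key. This happens at most four times, by Proposition 3.5.
- It starts with $r\ge0$. Then $\bar r>0$ at its end, so the next jump, if any, is a reset or a restart. This happens at most once.

Counting also $I^0,\dots,I^5$ and $I^{j_1}$, at most twelve intervals are faulty.

**Step 3: Boundedness and stability.** Jumps do not increase $V$. If $I^j$ is good, then (14) and Definition 2.3 give $V\le2V(x_j)$ on $I^j$ and

$$V(x_{j+1})\le V(x_j)-\frac{\omega(x_j)}2\cdot\begin{cases}|I^j| & \text{if jump }j+1\text{ is a network jump}\\ 1 & \text{if it is a restart.}\end{cases}\tag{15}$$

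By Lemma 3.6 and (13), there is a nondecreasing function $\gamma$, independent of the solution, with $\gamma(\lambda)\ge\lambda$ and $\gamma(\lambda)\to0$ as $\lambda\to0$, such that $V\le\gamma(V(x_j))$ on every $I^j$ with $j\ge1$. By Step 2 and (15),

$$V(x(t,j))\le\gamma^{13}(V(x_1))\qquad\text{for all }j\ge1,\tag{16}$$

where $\gamma^{13}$ is the thirteenth iterate. Together with (13) and item 1 of Lemma 3.6, this shows that each solution is bounded.

Given $\varepsilon>0$, take $\delta$ from item 2 of Lemma 3.6. By (13) and (16), if $V(x_1)$ is small enough, then every $I^j$ with $j\ge1$ starts with $|x|\le\delta$ and $|\eta|_\Theta\le\delta$. By the same lemma applied to $I^0$, this is the case for all solutions that start close enough to $\{0\}\times\Theta$. Hence this set is Lyapunov stable.

**Step 4: Convergence.** Let the solution be complete. By Lemma 3.6, it has infinitely many jumps. By Step 2 and (15), $V(x_j)$ is eventually nonincreasing. If its limit is zero, then (13) and Lemma 3.6 give convergence to $\{0\}\times\Theta$.

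Suppose that the limit is positive. Then $\omega(x_j)$ is eventually bounded below by a positive constant. By (15), there are finitely many restarts and $\sum_j|I^j|<\infty$. Since $f$ is bounded along the solution, $x$ converges to some $\bar x\neq0$. Network jumps occur only when $x\in C$, so $\bar x\in C$. Take $i$ and $\tau_0$ from (S). The first $i$ letters of $w$ form a key $s$.

Infinitely many jumps read a record that has $\ell^+=0$ and announces $s$. Indeed, if $j_1<\infty$, then by Step 2 there is a last reset or restart, after which the network reads the entire clean thread. If $j_1=\infty$, then no record of the four threads has $\ell^+=1$, since reading one would set $r=1$ and make the next jump a reset or a restart. In both cases, item 2 of Proposition 3.5 applies.

After each sufficiently late jump of this kind, Step 1 gives $\mu>0$ and $\tau_0<p<1$, while $r=-3$. Since $x$ stays near $\bar x$, the network remains outside $D_a$ until $p$ reaches zero. Thus infinitely many intervals are longer than $\tau_0$, which contradicts $\sum_j|I^j|<\infty$. This proves (c).

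**Step 5: (a) implies (b).** Let $L$ be given by Theorem 2.1 for the closed loop. As is customary for dynamic feedback, we minimize over the state of the controller:

$$V(x):=\min_{\xi\in\Xi}L(x,\xi).$$

The bounds on $L$ show that minimizers exist and are locally bounded in $x$, and that $V$ is continuous, proper, and positive definite. Let $\xi$ be a minimizer for $x$. If $x\in D$, then $V(g(x))\le L(x,\xi)/2=V(x)/2$.

If $x\in C\setminus\{0\}$, then $(x,\xi)\notin D_K$, since a jump of the controller would reduce $L(x,\cdot)$ below its minimum. So $(x,\xi)\in C_K$, and some $\xi'\in F_K(x,\xi)$ is tangent to $\Xi$. Minimality gives $\langle\nabla_\xi L,\xi'\rangle\ge0$. With $u=\kappa(x,\xi)$, it follows that $\langle\nabla_xL,f(x,u)\rangle\le-V(x)$. Since $V\le L(\cdot,\xi)$ with equality at $x$, (3) holds. Hence $V$ is a CLF with $\omega=V/2$.

**Step 6: The case $C=\mathbb R^n$, $D=\emptyset$.** By Theorem 2.4, (d) implies (b). Assume (c). The complement of $D_a$ is an open subset of $C_a$, so the closed loop can flow or jump from every state. Since solutions are bounded, maximal solutions are complete.

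A maximal solution from $(x_0,\xi_0)$, with $\xi_0$ a fixed point of the compact set in Definition 2.2, provides an input that steers $x_0$ to the origin. If its ordinary time is bounded, then $x$ reaches the origin in finite time, and we continue with $u=0$. Lyapunov stability gives the required bound on $\sup_t|x(t)|$. This proves (d). ■

Since the closed loop satisfies the hybrid basic conditions and has a compact attractor, item 2 of Theorem 2.1 gives the following.

**Corollary 3.8** *(robustness) Let Assumption 3.1 hold, and let $\mathcal H_a(w)$ make $\mathcal A=\{0\}\times\Theta$ globally pre-asymptotically stable. There exists $\beta\in\mathcal{KL}$ such that, for each compact set of initial states $(x,\eta)$ and each $\varepsilon>0$, there is $\delta>0$ for which all solutions to the $\delta$-inflated closed loop from that set satisfy*

$$|x(t,j)|\le\beta\big(|(x,\eta)(0,0)|_{\mathcal A},\,t+j\big)+\varepsilon.$$

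The perturbed solutions stay in a bounded set. On such a set, the inflation covers sufficiently small measurement noise, noise in the units, and errors in all weights. In particular, $w$ may be rounded to a rational number. It also covers a small drift of $x$ at each jump, as occurs when jumps take a short positive time. Enlarging the compact set or reducing $\varepsilon$ requires a more accurate and faster implementation of the same network, with no additional units.

### Stabilizing the Planar Example

By Theorem 3.7, the plant (4) is stabilized by $\mathcal H_a(w)$ for some $w$. The network holds a command for at most $|x|$ units of time, so its jump rate is unbounded near the origin. At $x=0$, it eventually only jumps. We show that an unbounded rate is necessary.

Call a map on $\mathbb R^N$ *piecewise analytic* if $\mathbb R^N$ is a finite union of closed sets, on each of which the map agrees with one that is real-analytic on $\mathbb R^N$. Networks of any finite depth with ReLU, ramp, tanh, logistic, or arctan units define such maps.

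**Proposition 3.9** *(necessity of an unbounded jump rate) Connect (4) to a controller with state $\eta\in\mathbb R^N$, flow $\dot\eta=F(\eta,x)$, and output $u=\kappa(\eta,x)$. Suppose that $F$ and $\kappa$ are continuous and that $(F,\kappa)(\cdot,0)$ is piecewise analytic. The flow set, jump set, and jump map of the controller are arbitrary. Along each solution with $x(0,0)\neq0$, $\eta$ bounded, and $x\to0$, the number of jumps with $t\in[2\pi k,2\pi(k+1)]$ is unbounded in $k$.*

*Proof.* Since $\dot\rho\ge-\rho^3$, convergence requires $t\to\infty$. Let $E_k$ be the integral of $(u-h(\theta))^2$ over the $k$-th window. By (4) and $\rho\to0$,

$$\log\rho(2\pi(k+1))-\log\rho(2\pi k)=E_k-o(1).$$

Since $\rho$ is bounded, $E_k\to0$ along a subsequence.

Suppose that the number of jumps per window is bounded. Along a further subsequence, the jump times relative to the window converge. So there is a compact interval $I\subset[0,2\pi]$ with nonempty interior such that, for large $k$ in this subsequence, $2\pi k+I$ contains no jump. By the Arzelà–Ascoli theorem, we may assume that $\eta(2\pi k+\cdot)$ converges uniformly on $I$ to some $\bar\eta$. Then

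$$\dot{\bar\eta}=F(\bar\eta,0),\qquad\kappa(\bar\eta(t),0)=h(\theta(0,0)+t)\qquad\text{for all }t\in I.$$

The preimages under $\bar\eta$ of the finitely many closed pieces cover $I$, so one of them contains an open interval. On that interval, $\bar\eta$ solves an analytic differential equation, and $\kappa(\bar\eta(\cdot),0)$ is analytic. This contradicts the choice of $h$. ■

Consequently, with the activation functions listed above, the plant (4) cannot be stabilized by a feedforward network, a continuous-time recurrent network, a periodically updated recurrent network, or a HyRNN with an average dwell time.

## 4 Conclusion

For plants of the form (1) satisfying Assumption 3.1, one HyRNN with $O(n+m)$ units and one real parameter stabilizes the origin, in hybrid time, whenever any well-posed hybrid state feedback does. It does so from every hidden state, and hence with semiglobal practical robustness. Standard networks without jumps, or with a bounded jump rate, do not have this property.

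The theorem concerns expressive power. It gives no procedure for training $w$, and no useful bound on the precision or jump rate needed for a given accuracy. Obtaining such bounds for structured plants remains open, as do extensions to output feedback and to plants with controlled jumps.
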